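# A Short Convergence Proof for Incremental Gradient Methods with Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian et al. (2021) proved that the stochastic and cyclic incremental gradient methods with gradient clipping converge under relaxed smoothness, given conditions on the angles and norms of the component gradients. We give a short, self-contained proof of both theorems. The key fact is that a relaxed smooth gradient becomes globally Lipschitz once it is clipped. The error accumulated during a cycle, which is the main difficulty, then takes one line to bound, and both methods follow from a single descent estimate. The proof needs neither Grönwall's inequality nor a division into regimes of the clipping threshold or the gradient norm. It also allows larger stepsizes, gives smaller constants, and applies to any order of the components within each cycle.

## 1 Introduction

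Our setting is the finite-sum problem

$$\min_{x\in\mathbb R^n} f(x)=\frac1m\sum_{i=1}^m f_i(x),\tag{1}$$

with differentiable and possibly nonconvex components. For a threshold $\eta>0$, clipping is the map

$$\mathcal C(u)=\gamma(u)\,u,\qquad \gamma(u)=\frac{\eta}{\max\{\eta,\|u\|\}}.\tag{2}$$

Write $F_i(x)=\mathcal C(\nabla f_i(x))$, and fix a starting point $x_0$ and a stepsize $\alpha>0$. Stochastic gradient descent (SGD) with clipping draws independent uniform indices $i_k\in\{1,\dots,m\}$ and sets

$$x_{k+1}=x_k-\alpha F_{i_k}(x_k).\tag{3}$$

The incremental gradient method with cyclic order (IGC) and clipping sets

$$x_{k,0}=x_k,\qquad x_{k,i}=x_{k,i-1}-\alpha F_i(x_{k,i-1})\quad(i=1,\dots,m),\qquad x_{k+1}=x_{k,m}.\tag{4}$$

Qian et al. (2021, Theorems 3.1 and 3.2) established convergence bounds for (3) and (4) when the Hessian may grow linearly with the gradient. The cyclic method is the harder one, because it evaluates the components at different points while their gradients need not be Lipschitz. This paper contains the following.

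- **One estimate for both methods.** We prove a convergence bound for any iteration whose directions are bounded and, on average, close to the mean clipped gradient. The theorem for SGD is an immediate case.

- **A Lipschitz bound that settles the cyclic case.** Clipping damps variations of the gradient by the factor $\gamma$, which cancels the growth allowed for the Hessian. Hence each $F_i$ is Lipschitz on all of $\mathbb R^n$, and the unclipped component gradients never have to be tracked during a cycle.

Section 2 discusses earlier work. Section 3.1 proves the common estimate, and Sections 3.2 and 3.3 deduce the two theorems. Section 4 concludes.

## 2 Related Work

Relaxed smoothness was introduced by J. Zhang et al. (2020). It is usually exploited through a bound on the growth of the gradient along a segment, obtained from Grönwall's inequality (B. Zhang et al., 2020) or by integrating a differential inequality (Vankov et al., 2025, Lemma 2.5). The resulting Lipschitz estimates depend on the length of the segment and on the gradient norm at its starting point.

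The assumptions and the two theorems below are due to Qian et al. (2021). So is inequality (8), their (33), whose derivation we shorten. Viewing a cycle as one gradient step with an error is classical (Bertsekas and Tsitsiklis, 2000). Later results concern other algorithms or hypotheses. Demidovich et al. (2024) avoid angle conditions for methods that clip once per epoch. Lobanov and Koloskova (2026) treat clipped SGD under a strong growth condition with sufficiently large batches. We know of no later proof of the two theorems considered here.

The closest precedent for our Lemma 3.2 is in nonlinear preconditioning. Oikonomidis et al. (2025a,b) express generalized smoothness through the composition of the gradient with a preconditioner. As we recall it, the second paper derives Lipschitz continuity of this composition from relaxed smoothness for a smooth variant of clipping. Lemma 3.2 is the counterpart for the hard clipping (2), and we do not claim the underlying principle as new. Our contribution is its use to shorten the analysis of (4). None of the cited results is used in our proofs.

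## 3 Theoretical Analysis

Let $r_k=\|\nabla f(x_k)\|$ and $M_k=\max_i\|\nabla f_i(x_k)\|$, and let $\theta_{ki}$ be the angle between $\nabla f_i(x_k)$ and $\nabla f(x_k)$. The assumptions of Qian et al. are as follows.

- **(A1).** $f(x)\ge f^*$ for all $x$.
- **(A2).** $f$ is twice differentiable and $\|\nabla^2 f(x)\|\le L_0+L_1\|\nabla f(x)\|$ for all $x$, where $L_0,L_1\ge0$.
- **(A3).** At each $x_k$, all $\cos\theta_{ki}\ge0$ and $\bar c_k:=\frac1m\sum_i\cos\theta_{ki}\ge c_1$, where $c_1>0$.
- **(A4).** At each $x_k$, $\min_i\|\nabla f_i(x_k)\|\ge c_2M_k$, where $c_2>0$.

A cosine involving a zero vector may be given any value in $[0,1]$. Note that (A3) forces $c_1\le1$. In stepsize conditions, a fraction with zero denominator is read as $+\infty$. The quantity to be bounded is

$$\Phi_k=\min\{\eta c_1,\,c_2r_k\}\,r_k.$$

Both methods have the form

$$x_{k+1}=x_k-s\,d_k,\qquad \|d_k\|\le\eta.\tag{5}$$

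For SGD, $s=\alpha$ and $d_k=F_{i_k}(x_k)$. For IGC, $s=\alpha m$ and $d_k=\frac1m\sum_iF_i(x_{k,i-1})$. We write $\bar F=\frac1m\sum_iF_i$, and $\mathbb E_k$ for expectation conditional on the history before step $k$. For IGC all expectations can be dropped.

### 3.1 When clipped steps give descent

**Lemma 3.1.** *Let an iteration of the form (5) satisfy (A1)–(A4). Suppose that, for some $K\ge0$,*

$$\|\mathbb E_kd_k-\bar F(x_k)\|\le\tfrac12Ks\eta\quad\text{for all }k,\qquad\text{and}\qquad \delta:=s(2\eta L_1+K)\le c_1.\tag{6}$$

*Then, for every $T\ge0$,*

$$\frac1{T+1}\sum_{k=0}^T\mathbb E\,\Phi_k\le\frac{2(f(x_0)-f^*)}{(T+1)s}+2s\eta^2L_0+\frac{\eta^2\delta^2}{4c_2}.\tag{7}$$

*Proof.* Since $\nabla f$ is the mean of the $\nabla f_i$ and the cosines are nonnegative,

$$r_k^2=\frac1m\sum_i\|\nabla f_i(x_k)\|\,r_k\cos\theta_{ki}\le M_k\bar c_kr_k.$$

Together with (A3) and (A4), this gives

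$$(\bar F(x_k),\nabla f(x_k))=\frac1m\sum_i\min\{\eta,\|\nabla f_i(x_k)\|\}\,r_k\cos\theta_{ki}\ge\min\{\eta,c_2M_k\}\,\bar c_kr_k\ge\Phi_k.\tag{8}$$

Next, let $H$ be the maximum of the continuous function $L_0+L_1\|\nabla f\|$ on the segment $[x_k,x_{k+1}]$, whose length is at most $s\eta$. On this segment $\|\nabla^2f\|\le H$, and therefore $\|\nabla f\|\le r_k+s\eta H$. Since $s\eta L_1\le\delta/2\le1/2$, we obtain $H\le L_0+L_1r_k+H/2$, that is, $H/2\le L_0+L_1r_k$.

Taylor's theorem, followed by (6) and (8), now yields

$$\begin{aligned}\mathbb E_kf(x_{k+1})-f(x_k)&\le-s\,(\mathbb E_kd_k,\nabla f(x_k))+s^2\eta^2(L_0+L_1r_k)\\&\le-s\,\Phi_k+\frac s2\,\eta\delta r_k+s^2\eta^2L_0.\end{aligned}\tag{9}$$

We have both $\eta\delta r_k\le\eta c_1r_k$ and, by completing the square, $\eta\delta r_k\le c_2r_k^2+\eta^2\delta^2/(4c_2)$. Hence $\eta\delta r_k\le\Phi_k+\eta^2\delta^2/(4c_2)$. Substituting into (9) and multiplying by $2/s$ gives

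$$\Phi_k\le\frac2s\big(f(x_k)-\mathbb E_kf(x_{k+1})\big)+2s\eta^2L_0+\frac{\eta^2\delta^2}{4c_2}.$$

Take expectations, average over $k=0,\dots,T$, and use (A1). ∎

### 3.2 Convergence of clipped SGD

**Theorem 3.1** (Qian et al., 2021, Theorem 3.1). *Under (A1)–(A4), if $\alpha\le c_1/(4\eta L_1)$, then the iterates of (3) satisfy*

$$\frac1{T+1}\sum_{k=0}^T\mathbb E\,\Phi_k\le\frac{2(f(x_0)-f^*)}{(T+1)\alpha}+5\alpha\eta^2L_0+\frac{\alpha\eta^3L_1c_1}{c_2}.\tag{10}$$

*Proof.* Here $\mathbb E_kd_k=\bar F(x_k)$, so Lemma 3.1 applies with $K=0$ and $\delta=2\alpha\eta L_1\le c_1/2$. Since $\delta^2\le\alpha\eta L_1c_1$, (7) implies (10). ∎

The original statement prints no expectation sign, although the analysis leading to it is in expectation (Qian et al., 2021, equation (14)). The following example, which plays no part in the proofs, shows that the expectation is necessary.

**Example 1.** For $x=(u,v)\in\mathbb R^2$, take $f_1=v$, $f_2=-v$ and $f_3=\frac32u^2$. Then $f=\frac12u^2$, with $f^*=0$, $L_0=1$ and $L_1=0$. Let $\alpha=\eta=1$ and $x_0=(33/2,0)$.

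Each step leaves $u$ unchanged or replaces it by $u-\operatorname{sign}u$. Thus $1/2\le|u|\le33/2$ on every run, and (A3) and (A4) always hold with $c_1=1/3$ and $c_2=2/99$. With positive probability, index 3 is not drawn in the first $T=1000$ steps. On that event $\Phi_0=\dots=\Phi_T=5.5$, whereas the right side of (10) is less than $5.3$.

### 3.3 Convergence of clipped IGC

For the cyclic method, Qian et al. add one assumption.

- **(A5).** Each $f_i$ is twice differentiable and $\|\nabla^2f_i(x)\|\le L_{0i}+L_{1i}\|\nabla f_i(x)\|$ for all $x$, where $L_{0i},L_{1i}\ge0$.

**Lemma 3.2.** *Under (A5), $F_i$ is Lipschitz on $\mathbb R^n$ with constant $L_{0i}+\eta L_{1i}$.*

*Proof.* Multiplying $u$ by a factor in $[\gamma(u),1]$ does not change $\mathcal C(u)$. Also, $\mathcal C$ is the Euclidean projection onto a ball, so it is nonexpansive. With $t=\max\{\gamma(u),\gamma(v)\}$ we therefore have

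$$\|\mathcal C(u)-\mathcal C(v)\|=\|\mathcal C(tu)-\mathcal C(tv)\|\le t\,\|u-v\|.$$

Put $u=\nabla f_i(x)$ and $v=\nabla f_i(y)$, and let $y\to x$, so that $t\to\gamma(u)$. Since $\gamma(u)\le1$ and $\gamma(u)\|u\|\le\eta$,

$$\limsup_{y\to x}\frac{\|F_i(y)-F_i(x)\|}{\|y-x\|}\le\gamma(u)\big(L_{0i}+L_{1i}\|u\|\big)\le L_{0i}+\eta L_{1i}.\tag{11}$$

This holds at every $x$, so the mean value inequality gives the claim. ∎

For completeness, the usual bisection proof of the mean value inequality needs only (11), not differentiability of $F_i$. Suppose that the difference quotient between the ends of some segment is $q>L_{0i}+\eta L_{1i}$. Whenever such a segment is cut in two, one piece has quotient at least $q$. Repeated halving gives such segments shrinking to a point $x$, and cutting each of them at $x$ contradicts (11).

**Theorem 3.2** (Qian et al., 2021, Theorem 3.2). *Under (A1)–(A5), let $G=5\max_iL_{0i}+16\eta\max_iL_{1i}$. If*

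$$\alpha\le\frac{c_1}{2m(2\eta L_1+G)},\tag{12}$$

*then the iterates of (4) satisfy*

$$\frac1{T+1}\sum_{k=0}^T\Phi_k\le\frac{2(f(x_0)-f^*)}{(T+1)\alpha m}+5\alpha m\eta^2L_0+\frac{\alpha m\eta^2c_1(2\eta L_1+G)}{2c_2}.\tag{13}$$

*Proof.* Let $K=\max_i(L_{0i}+\eta L_{1i})\le G$. Each inner step has length at most $\alpha\eta$, so Lemma 3.2 gives

$$\|d_k-\bar F(x_k)\|\le\frac Km\sum_{i=1}^m\|x_{k,i-1}-x_k\|\le\frac Km\sum_{i=1}^m(i-1)\alpha\eta\le\tfrac12Ks\eta.\tag{14}$$

By (12), $\delta\le\alpha m(2\eta L_1+G)\le c_1/2$, so Lemma 3.1 applies. Since $\delta^2\le\frac12\alpha mc_1(2\eta L_1+G)$, (7) implies (13). ∎

The original statement also lists the conditions $\alpha\le1/(5mL_{0i})$ and $\alpha\le1/(8m\eta L_{1i})$. They follow from (12), and the proof above does not use them.

**Comparison with the earlier argument.** We compare with the argument as set out in the main text of Qian et al. (2021); we have not consulted its supplementary proofs. There, the error within a cycle is the subject of a separate trajectory estimate, their Lemma 3.1, which carries the two stepsize conditions just mentioned. Here it is the single line (14). That line holds for every stepsize and, because $K\le G/5$, improves their estimate by a factor of at least ten.

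The later growth bounds cited in Section 2 do not give (14) by themselves. Combined with nonexpansiveness of clipping, they leave a factor $L_{0i}+L_{1i}\|\nabla f_i(x_k)\|$, which may be arbitrarily large. Lemma 3.2 removes this factor by clipping before passing from derivatives to differences. In addition, (8) replaces the three threshold regimes of the original derivation, and one descent estimate serves both methods.

## 4 Concluding Remarks

Both theorems of Qian et al. follow from one descent estimate and the Lipschitz continuity of the clipped gradients. The proofs establish the stronger bound (7) whenever $s(2\eta L_1+K)\le c_1$, with $K=0$ for SGD and $K=\max_i(L_{0i}+\eta L_{1i})$ for IGC. This range of stepsizes is at least twice as large as the original one, and the last error term is quadratic rather than linear in $\alpha$.

Moreover, (14) uses only that each component is visited once per cycle. Theorem 3.2 therefore holds, run by run, for any sequence of permutations, including random reshuffling.

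## References

D.P. Bertsekas and J.N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*, 10(3):627–642, 2000.

Y. Demidovich, P. Ostroukhov, G. Malinovsky, S. Horváth, M. Takáč, P. Richtárik, and E. Gorbunov. Methods with local steps and random reshuffling for generally smooth non-convex federated optimization. *arXiv:2412.02781*, 2024.

A. Lobanov and A. Koloskova. Avoiding bias in clipped SGD for overparameterized models under generalized smoothness. *arXiv:2605.14800*, 2026.

K. Oikonomidis, J. Quan, E. Laude, and P. Patrinos. Nonlinearly preconditioned gradient methods under generalized smoothness. *International Conference on Machine Learning*, 2025a.

K. Oikonomidis, J. Quan, and P. Patrinos. Nonlinearly preconditioned gradient methods: Momentum and stochastic analysis. *Advances in Neural Information Processing Systems*, 2025b.

J. Qian, Y. Wu, B. Zhuang, S. Wang, and J. Xiao. Understanding gradient clipping in incremental gradient methods. *International Conference on Artificial Intelligence and Statistics*, PMLR 130:1504–1512, 2021.

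D. Vankov, A. Rodomanov, A. Nedich, L. Sankar, and S.U. Stich. Optimizing $(L_0,L_1)$-smooth functions by gradient methods. *International Conference on Learning Representations*, 2025. arXiv:2410.10800.

B. Zhang, J. Jin, C. Fang, and L. Wang. Improved analysis of clipping algorithms for non-convex optimization. *Advances in Neural Information Processing Systems*, 2020. arXiv:2010.02519.

J. Zhang, T. He, S. Sra, and A. Jadbabaie. Why gradient clipping accelerates training: A theoretical justification for adaptivity. *International Conference on Learning Representations*, 2020. arXiv:1905.11881.
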